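\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,enumerate,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wT}{\widehat{T}}
\newcommand{\wxi}{\widehat{\xi}}
\newcommand{\wla}{\widehat{\lambda}}
\newcommand{\wa}{\widehat{a}}
\newcommand{\wb}{\widehat{b}}
\newcommand{\whp}{\widehat{p}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lie}{\mathrm{Lie}(\mathfrak{f})}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ad}{\operatorname{ad}}

\title[Minimum time with large controls]{Minimum time with large controls: convergence rates in the multi-input non involutive case}
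\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the minimum time $T_K$ of a control-affine system whose controls are bounded by a large constant $K$. We assume that the orbits of the controlled vector fields are the compact fibres of a fibration, and that the limit problem on the space of orbits has a unique minimizer, which is piecewise smooth, of corank one and non-degenerate. Under constant-rank conditions along this minimizer, we find how fast $T_K$ tends to the infimum time. The answer depends on a weight $\sigma$, which is computed like the length of a Lie bracket, except that blocks of length at most two count $3/2$. If $\sigma\geq3$, the error is exactly of order $K^{-2\sigma/(3\sigma-3)}$. If $\sigma<3$, it equals $\Lambda/K+o(1/K)$, where $\Lambda$ is a weighted sub-Riemannian length of the jumps. We apply the result to an underactuated Dubins problem.
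\end{abstract}

\maketitle

\section{Introduction}

Let $f_0,f_1,\ldots,f_m$ be smooth ($C^\infty$) vector fields on an $n$-dimensional manifold $M$. For $K>0$ we consider the problem
\begin{equation}\label{eq:minT}
\min T
\end{equation}
subject to
\begin{equation}\label{eq:sys}
\begin{cases}
\dot\xi=f_0(\xi)+\sum_{i=1}^m u_if_i(\xi)\\
\xi(0)=q_0,\quad \xi(T)=q_f\\
\uu=(u_1,\ldots,u_m),\quad |\uu|\leq K.
\end{cases}
\end{equation}
We denote its value by $T_K$. The limit $T_\infty$ of $T_K$ as $K\to\infty$ is the \emph{infimum time} of the problem with unbounded controls.

When the controls are unbounded, the system can move arbitrarily fast inside the orbits of $f_1,\ldots,f_m$. Hence $T_\infty$ can be studied through a simpler problem on the space of orbits \cite{BR}. This is, for instance, how minimum times of spin systems are computed in \cite{KBG}. Actual controls are bounded, so one needs to know the size of the error $T_K-T_\infty$. This is the question we address.

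Chittaro and Stefani \cite{CS} gave sufficient conditions for a singular arc to be strong-locally time-optimal, with no bound on the controls, when the controlled fields span a non-involutive distribution. As a further direction they pointed to the infimum-time problem, whose optimal curves may jump. Jumps are not the only reason why the infimum may not be attained. Between two jumps an optimal curve $\wxi$ satisfies only
\[
v(t):=\dot{\wxi}(t)-f_0(\wxi(t))\in \mathrm{Lie}_{\wxi(t)}(f_1,\ldots,f_m),
\]
and the \emph{defect} $v$ need not lie in the span of $f_1,\ldots,f_m$. Admissible trajectories must then oscillate around $\wxi$, and they lose time all along the way.

We show that the loss is governed by the following count. Give weight $3/2$ to the fields $f_i$ and $[f_i,f_j]$, $1\leq i,j\leq m$, and weight $k$ to their brackets of length $k\geq3$. Use all these fields as blocks for further brackets, adding the weights. Let $\sigma$ be the least weight needed to express $v$. Our main result, Theorem \ref{th:main}, states that
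\begin{equation}\label{eq:intro}
T_K-T_\infty\asymp K^{-\frac{2\sigma}{3\sigma-3}}\quad\text{if }\sigma\geq3,
\qquad\quad
T_K-T_\infty=\frac{\Lambda}{K}+o\Big(\frac1K\Big)\quad\text{if }\sigma<3.
\end{equation}
Here $\asymp$ means that the ratio of the two sides stays between two positive constants, and $\Lambda$ is an explicit constant, positive exactly when $\wxi$ jumps. The exponents in the first formula are
\[
1,\ \tfrac89,\ \tfrac67,\ \tfrac56,\ \tfrac{22}{27},\ \tfrac45,\ \ldots\ \searrow\ \tfrac23,
\]
and all of them occur. Thus the error is $O(1/K)$ if and only if $\sigma\leq3$. Using the ordinary length of brackets in place of $\sigma$ gives, in general, a wrong exponent.

The theorem assumes that the orbits are the compact fibres of a fibration. It also assumes that the minimizer of the limit problem is unique, piecewise smooth and of corank one, that it satisfies the maximum condition in a strict and non-degenerate form, and that certain ranks are constant near it. We need no coercivity of a second variation, and the minimizer may jump at interior times. Sliding minimizers are not covered, and for $\sigma\geq3$ we do not identify the leading constant.

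We are not aware of earlier results on this rate in the non-involutive case. Conditions of normality which exclude a gap between a problem and its impulsive extension are given in \cite{MRV,MPR}. The closest quantitative question is that of Guerra and Sarychev \cite{GS}. They measure the growth of the $L^2$-norm of the controls along minimizing sequences for quadratic integral costs, and their results include driftless systems with non-commuting fields. The approximation of non-admissible curves by oscillating trajectories is classical, see \cite{Liu}. Its complexity in the presence of a drift is studied in \cite{JP,MP}. In \cite{JP} tubes are sub-Riemannian, and the exponents are lengths of brackets. In our problem a deviation is paid through the square of its Riemannian size, and this is what produces the new weight.

The proof rests on the following facts.
\begin{itemize}
\item A trajectory loses time at a rate comparable to its squared distance from the point of the orbit that maximizes the Hamiltonian. If it follows $f_0$ for a time $\delta$, it falls behind by $\delta v$ and loses about $\delta^3$.
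\item Catching up along a path tangent to $f_1,\ldots,f_m$, run at speed $K$, costs $1/K$ times the \emph{moment} of the path, that is, the integral of the squared distance from its initial point.
\item A displacement $r$ along $[f_i,f_j]$ has moment $r^{3/2}$ if it is made with one loop, but only $r^2$ if it is made with $1/r$ loops of diameter $r$. We prove that this is the only saving available, so that the displacement $\delta v$ requires a moment of order $\delta^{3/\sigma}$ when $\sigma\geq 3$.
\item The two losses balance when $\delta^3=\delta^{3/\sigma}/K$. The total loss is then of order $\delta^2$.
\end{itemize}

Section \ref{sec:ass} contains the assumptions. In Section \ref{sec:var} we derive estimates for almost optimal trajectories, and in Section \ref{sec:geo} we study moments. The main result is stated and proved in Section \ref{sec:res}, and Section \ref{sec:ex} is devoted to examples. Two classical facts on flows are recalled in the Appendix.

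\section{Notations and regularity assumptions}\label{sec:ass}

We put $\mathfrak f=\{f_1,\ldots,f_m\}$, and we denote by $\Lie$ both the Lie algebra generated by $\mathfrak f$ and the distribution it spans. For $I=(i_1,\ldots,i_k)\in\{1,\ldots,m\}^k$ we set $|I|=k$ and $f_I=[f_{i_1},[\ldots,[f_{i_{k-1}},f_{i_k}]]]$. The Hamiltonian of a vector field $f$ is $F(\ell)=\langle\ell,f\rangle$, and $\vec F$ is its Hamiltonian vector field on $T^*M$. We fix a Riemannian distance $\dist$ on $M$. Differences of nearby points are taken in local coordinates. The letters $c,C$ denote positive constants, which may change from line to line.

A \emph{horizontal path} is a solution of $\dot\eta=\sum_{i=1}^mu_if_i(\eta)$ with a bounded control. Its \emph{length} and its \emph{moment} are, respectively,
\[
\int|\uu(t)|\,dt\qquad\text{and}\qquad\int\dist(\eta(t),\eta(0))^2\,|\uu(t)|\,dt.
\]

\begin{ass}\label{ass:fib}
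There is a proper surjective submersion $\varpi:M\to B$, with connected fibres of positive dimension, such that $\ker\varpi_*=\Lie$. The vectors $\varpi_*f_0(q)$, $q\in M$, are bounded with respect to some complete Riemannian metric on $B$.
\end{ass}

By the Chow--Rashevskii theorem \cite{AS}, the fibres are the orbits of $\mathfrak f$, and nearby points of a fibre are joined by short horizontal paths. The \emph{limit problem} is to minimize $T$ subject to
\begin{equation}\label{eq:limit}
\dot b\in\operatorname{co}\{\varpi_*f_0(q):q\in\varpi^{-1}(b)\},\qquad b(0)=b_0:=\varpi(q_0),\quad b(T)=b_f:=\varpi(q_f).
\end{equation}
Every solution of \eqref{eq:sys} projects onto a solution of \eqref{eq:limit}.

\begin{ass}\label{ass:ref}
The limit problem has a unique minimizer $\wb:[0,\wT]\to B$, and $\wT>0$. Moreover $\wb=\varpi\circ\wxi$, where the \emph{reference curve} $\wxi$ is smooth, up to the endpoints, on each interval of a partition $0=t_0<\dots<t_l=\wT$, and its defect $v=\dot{\wxi}-f_0(\wxi)$ takes values in $\Lie$.
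\end{ass}

We set $\wxi(0-)=q_0$ and $\wxi(\wT+)=q_f$. We say that $\wxi$ \emph{jumps} at $t_j$, $0\le j\le l$, if $\wxi(t_j-)\neq\wxi(t_j+)$. These two points lie in the same fibre.

\begin{definition}
A \emph{multiplier} is a piecewise smooth curve $\lambda(t)\in T^*_{\wxi(t)}M$ of the form $\lambda=\varpi^*p$, with $p(t)\in T^*_{\wb(t)}B$ continuous, such that
\[
\dot\lambda-\vec F_0(\lambda)\in\operatorname{span}\{\vec F(\lambda):f\in\Lie\}.
\]
\end{definition}

In particular a multiplier annihilates $\Lie$, which is the High Order Goh Condition of \cite{CS}.

\begin{ass}[\bf Normality and corank one]\label{ass:cor}
There is a multiplier $\wla=\varpi^*\whp$ with $F_0(\wla)\equiv1$, called the \emph{reference extremal}. Every multiplier is a constant multiple of $\wla$.
\end{ass}

On the fibre over $\wb(t)$ we define
\[
\chi_t(q)=1-\langle\whp(t),\varpi_*f_0(q)\rangle .
\]
The maximum condition of the Pontryagin principle for the limit problem reads $\chi_t\geq0$. We require a strict form of it.

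\begin{ass}[\bf Strengthened maximum condition]\label{ass:max}
For every $t\in[0,\wT]$, the function $\chi_t$ is positive away from the points $\wxi(t-)$ and $\wxi(t+)$. For $t\notin\{t_0,\ldots,t_l\}$, its Hessian at $\wxi(t)$ is positive definite.
\end{ass}

\begin{remark}
The regularity assumptions of \cite{CS} force this Hessian to have rank $m$. They therefore describe a degenerate situation as soon as $\dim\Lie>m$. We treat the non-degenerate one, so our theorem complements theirs and does not contain it.
\end{remark}

The \emph{cost of the jumps} is
\begin{equation}\label{eq:Lambda}
\Lambda=\sum_{j=0}^l\ \inf\Big\{\int\chi_{t_j}(\eta)\,|\uu|\ :\ \eta\text{ is a horizontal path from }\wxi(t_j-)\text{ to }\wxi(t_j+)\Big\}.
\end{equation}
It is finite, and by Assumption \ref{ass:max} it is positive if and only if $\wxi$ has a jump. It plays the role that the surface tension has in the theory of phase transitions \cite{Mo}.

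\begin{definition}\label{def:weight}
Put $\omega(I)=3/2$ if $|I|\leq2$, and $\omega(I)=|I|$ if $|I|\geq3$. For $s\geq3/2$, let $\D^s$ be the distribution spanned by all iterated brackets of $f_{I_1},\ldots,f_{I_k}$ with
\[
k\geq1,\qquad\omega(I_1)+\dots+\omega(I_k)\leq s .
\]
For $1\leq s<3/2$, let $\D^s=\operatorname{span}\mathfrak f$. The \emph{weight} $\sigma$ of the reference curve is the least $s\geq1$ such that $v(t)\in\D^s(\wxi(t))$ for all $t$.
\end{definition}

Thus $\sigma\in\{1,\frac32,3,4,\frac92,5,\frac{11}2,\ldots\}$. For example, $\D^3$ is spanned by the brackets of length at most three and by the fields $[[f_i,f_j],[f_h,f_k]]$.

\begin{ass}\label{ass:rank}
Each $\D^s$ has locally constant rank in a neighbourhood of the closure of each smooth piece of $\wxi$.
\end{ass}

In these neighbourhoods, $[\D^s,\D^{s'}]\subset\D^{s+s'}$ for $s,s'\geq3/2$.

\begin{remark}\label{rem:generic}
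Adding to $f_0$ a section $V$ of $\Lie$ preserves all the assumptions, and replaces $v$ by $v-V(\wxi)$. Hence, for $V$ in an open dense set, $\sigma$ is the least $s$ such that $\D^s=\Lie$ along the smooth pieces of $\wxi$.
\end{remark}

Assumptions \ref{ass:fib}--\ref{ass:rank} are in force from now on. The curve $\wb$ is injective, because it is optimal, and its one-sided velocities do not vanish, because $\langle\whp,\dot{\wb}\rangle=1$. So it has a neighbourhood diffeomorphic to $\R^d$, $d=\dim B$, and $\varpi$ is trivial over this neighbourhood. There we write
\[
q=(b,a)\in\R^d\times Z,\qquad g(b,a)=\varpi_*f_0(b,a),\qquad\wxi=(\wb,\wa),
\]
where $Z$ is a compact manifold. We regard $\chi_t$ as a function on $Z$; it is continuous in $(t,a)$. In this notation, the multipliers correspond to the continuous solutions of
\begin{equation}\label{eq:mult}
\dot p=-\partial_b\langle p,g\rangle(\wb,\wa),\qquad\partial_a\langle p,g\rangle(\wb,\wa)=0 .
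\end{equation}

\section{Variations of the limit problem}\label{sec:var}

In this section we show that an almost optimal trajectory stays close, in the quadratic mean, to a curve which has almost the velocity of $\wxi$. The argument uses the optimality of $\wb$, and no second-order sufficient condition.

\subsection{The endpoint map}

Given a small $\tau\in\R$ and a measurable map $a:[0,\wT]\to Z$, let $b$ solve
\[
\dot b=(1+\tau)\,g(b,a),\qquad b(0)=b_0,
\]
and put $\E(\tau,a)=b(\wT)$. This is well defined for $(\tau,a)$ near $(0,\wa)$, where the maps $a$ carry the topology of convergence in measure. The optimality of $\wb$ gives
\begin{equation}\label{eq:opt}
\E(\tau,a)=b_f\quad\Longrightarrow\quad\tau\geq0 .
\end{equation}

Fix finitely many vector fields $Y_j$ which span $TZ$ at every point. For a bounded measurable $w=(w_j)$ put $a^w(t)=\exp(\sum_jw_j(t)Y_j)(a(t))$. By Taylor's formula and Gronwall's inequality, if $\|w\|_\infty\leq1$ and $|\tau'|+\|w\|_{L^2}$ is small, then
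\begin{equation}\label{eq:taylor}
\E(\tau+\tau',a^w)=\E(\tau,a)+L(\tau',w)+O(|\tau'|^2+\|w\|^2_{L^2}),
\end{equation}
uniformly in $(\tau,a)$. The linear map $L:\R\times L^2\to\R^d$ has adjoint
\begin{equation}\label{eq:adj}
L^*\pi=\Big(\int_0^{\wT}\langle p,g(b,a)\rangle\,dt,\ \ (1+\tau)\big(Y_j\langle p,g\rangle(b,a)\big)_j\Big),
\end{equation}
where
\begin{equation}\label{eq:p}
\dot p=-(1+\tau)\,\partial_b\langle p,g\rangle(b,a),\qquad p(\wT)=\pi .
\end{equation}
We write $\widehat L$ for the map $L$ at $(0,\wa)$. By dominated convergence, $L\to\widehat L$ in norm as $(\tau,a)\to(0,\wa)$. By \eqref{eq:mult},
\begin{equation}\label{eq:Lp}
\widehat L^*\whp(\wT)=(\wT,0).
\end{equation}
If $\widehat L^*\pi=0$, then $p$ solves \eqref{eq:mult}. So $p$ is a multiple of $\whp$, and \eqref{eq:Lp} gives $\pi=0$. Hence $\widehat L$ is onto.

\begin{lemma}\label{le:corr}
Put $e=\E(\tau,a)-b_f$. As $(\tau,a)\to(0,\wa)$,
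\[
\wT\tau\geq\langle\whp(\wT),e\rangle-o(|e|).
\]
\end{lemma}

\begin{proof}
The range of $\widehat L^*$ is a $d$-dimensional space of pairs $(\tau',w)$ with $w$ bounded, and $\widehat L$ is invertible on it. On this space, near the origin, the maps $(\tau',w)\mapsto\E(\tau+\tau',a^w)$ converge in $C^1$ as $(\tau,a)\to(0,\wa)$. The inverse function theorem gives a pair $(\tau',w)=O(|e|)$ such that
\[
\E(\tau+\tau',a^w)=b_f,\qquad\widehat L(\tau',w)=-e+o(|e|).
\]
Then $\wT\tau'=-\langle\whp(\wT),e\rangle+o(|e|)$ by \eqref{eq:Lp}, and $\tau+\tau'\geq0$ by \eqref{eq:opt}.
\end{proof}

\subsection{Consequences for minimizing sequences}\label{sub:min}

Let $\xi_k$ be solutions of \eqref{eq:sys}, with arbitrary bounds $K_k$ and with final times $\wT+\epsilon_k$, where $\epsilon_k\to0$. Note that $\epsilon_k\geq0$. We reparametrize them linearly on $[0,\wT]$, which multiplies their velocities by $1+\tau_k$, where $\tau_k=\epsilon_k/\wT$.

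The projections of the $\xi_k$ are equi-Lipschitz, and every uniform limit of them solves \eqref{eq:limit} with $T=\wT$. By uniqueness they converge to $\wb$. So for large $k$ we can write $\xi_k=(b_k,a_k)$, and $\E(\tau_k,a_k)=b_f$. Since $\dot b_k$ converges weakly to $\dot{\wb}$,
\[
\int_0^{\wT}\chi_t(a_k)\,dt=\wT-\int_0^{\wT}\langle\whp,\dot b_k\rangle\,dt+o(1)\to0 .
\]
By Assumption \ref{ass:max}, $a_k\to\wa$ in measure.

\begin{proposition}\label{pr:needle}
If $S_k\subset[0,\wT]$ are measurable sets with $|S_k|\to0$, then
\[
\epsilon_k\geq\int_{S_k}\chi_t(a_k(t))\,dt-o(|S_k|).
\]
\end{proposition}

\begin{proof}
Replace $a_k$ by $\wa$ on $S_k$, and let $b_k'$ be the new trajectory. Then $\|b_k'-b_k\|_\infty=O(|S_k|)$. Let $p$ solve \eqref{eq:p} along $(b_k,a_k)$ with $\pi=\whp(\wT)$. It converges uniformly to $\whp$. Differentiating $\langle p,b_k'-b_k\rangle$ we get
\begin{align*}
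\langle\whp(\wT),b_k'(\wT)-b_f\rangle&=(1+\tau_k)\int_{S_k}\langle p,g(b_k',\wa)-g(b_k',a_k)\rangle\,dt+O(|S_k|^2)\\
&=\int_{S_k}\chi_t(a_k)\,dt+o(|S_k|).
\end{align*}
Now apply Lemma \ref{le:corr} to the modified pair.
\end{proof}

\begin{proposition}\label{pr:shadow}
Every $\bar t\in[0,\wT]\setminus\{t_0,\ldots,t_l\}$ has a compact neighbourhood $J$ with the following property. For large $k$ there are equi-Lipschitz curves $\widetilde\xi_k:J\to M$, converging to $\wxi$ in $W^{1,1}(J)$, such that
\[
\int_J\dist(\xi_k(t),\widetilde\xi_k(t))^2\,dt\leq C\epsilon_k .
\]
\end{proposition}

\begin{proof}
We first construct an approximate multiplier. Let $L_k$ be the map $L$ at $(\tau_k,a_k)$, and let
\[
\nu_k=(\wT,0)-L_k^*\pi_k
\]
be the orthogonal projection of $(\wT,0)$ onto $\ker L_k$. Since $L_k\to\widehat L$ and $\widehat L$ is onto, \eqref{eq:Lp} gives $\pi_k\to\whp(\wT)$ and $\|\nu_k\|\to0$. The first component of $\nu_k$ equals $\|\nu_k\|^2/\wT$. The second one is bounded in $L^\infty$, by \eqref{eq:adj}.

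Take $(\tau',w)=-\kappa\nu_k$, with $\kappa>0$ small and fixed. By \eqref{eq:taylor}, the pair $(\tau_k+\tau',a_k^w)$ misses $b_f$ by $O(\kappa^2\|\nu_k\|^2)$. Lemma \ref{le:corr} gives
\[
\epsilon_k-\kappa\|\nu_k\|^2\geq-C\kappa^2\|\nu_k\|^2,
\]
with $C$ independent of $\kappa$. Hence $\|\nu_k\|^2\leq C\epsilon_k$. Let $p_k$ solve \eqref{eq:p} along $(b_k,a_k)$ with $\pi=\pi_k$. By \eqref{eq:adj},
\begin{equation}\label{eq:grad}
\int_0^{\wT}|\partial_a\langle p_k,g\rangle(b_k,a_k)|^2\,dt\leq C\epsilon_k .
\end{equation}
The curves $(b_k,p_k)$ are equi-Lipschitz. Since $a_k\to\wa$ in measure, their differential equations show that they converge to $(\wb,\whp)$ in $W^{1,1}$.

Now let $J$ be a short interval centred at $\bar t$, and let $r>0$ be small. By Assumption \ref{ass:max} and the implicit function theorem, there is a smooth map $a^*(b,p)$, defined near $(\wb,\whp)(J)$, such that $a^*(\wb,\whp)=\wa$ on $J$ and
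\[
|a-a^*(b,p)|\leq C|\partial_a\langle p,g\rangle(b,a)|\qquad\text{if $a$ is within distance $r$ of $\wa(J)$.}
\]
Put $\widetilde\xi_k=(b_k,a^*(b_k,p_k))$. Let $S_k$ be the set of $t\in J$ at which $a_k(t)$ is at distance more than $r$ from $\wa(t)$. The integral over $J\setminus S_k$ is at most $C\epsilon_k$ by \eqref{eq:grad}. Moreover $|S_k|\to0$, and $\chi_t(a_k)\geq c$ on $S_k$. So Proposition \ref{pr:needle} gives $|S_k|\leq C\epsilon_k$, which bounds the rest of the integral.
\end{proof}

\section{Geometry near the reference extremal}\label{sec:geo}

In this section we relate the distributions $\D^s$ to moments. We start with the construction of paths of small moment.

\begin{proposition}\label{pr:man}
Let $s=2$ or $s\geq3$. Let $V$ be a linear combination, with constant coefficients in a given bounded set, of the brackets which span $\D^s$ in Definition \ref{def:weight}. For every small $\delta>0$ there is a piecewise constant control such that, uniformly for $q$ in a compact set, the corresponding horizontal path from $q$
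\begin{enumerate}[(i)]
\item ends at $q+\delta V(q)+O(\delta^2)$;
\item has moment $O(\delta^{3/s})$;
\item has length $O(\delta^{1/2})$ if $s=2$, and length $O(1)$ if $s\geq3$.
\end{enumerate}
\end{proposition}

\begin{proof}
It is enough to treat a multiple of a single bracket. Indeed, concatenating finitely many such paths shifts their initial points by $O(\delta)$, which preserves the three estimates.

If $s=2$, the bracket is $f_i$ or $[f_i,f_j]$. The first case is trivial. The second follows from Lemma \ref{le:words}, with $N=4$ and $r_1,r_2=O(\delta^{1/2})$.

Let $s\geq3$ and put $\rho=\delta^{1/s}$. We use Lemma \ref{le:words} with $N$ large. The field $V$ is a bounded multiple of a bracket of $f_{I_1},\ldots,f_{I_k}$, and $\delta\leq\prod_j\rho^{\omega(I_j)}$. So we can take $r_j=O(\rho^{\omega(I_j)})$ in the lemma. It shows that $\exp(\delta V)$ is, up to $O(\rho^N)$, a composition of a fixed number of factors
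\[
\exp(rf_I),\qquad|r|\leq C\rho^{\omega(I)}\leq C\rho^{3/2}.
\]
All partial compositions send $q$ to points within distance $C\rho^{3/2}$ of $q$. We now replace each factor by a horizontal path.

If $|I|=1$, the factor is already horizontal.

If $|I|\geq3$, we apply the lemma to $f_I$, seen as a bracket of the $f_i$, with all $r_j=O(\rho)$. This reproduces the factor up to $O(\rho^N)$. The path has length $O(\rho)$ and stays within distance $O(\rho)$ of $q$. It contributes $O(\rho^3)$ to the moment.

If $|I|=2$, we write the factor as the $h$-th iterate of $\exp(\frac rhf_I)$, where $h=\lceil\rho^{-3/2}\rceil$. Since $r/h=O(\rho^3)$, we can apply the lemma to each iterate with $r_1,r_2=O(\rho^{3/2})$. The flow of $f_I$ is Lipschitz, so the errors add up to $O(h\rho^{3N/2})=O(\rho^N)$. The path has length $O(h\rho^{3/2})=O(1)$ and stays within distance $O(\rho^{3/2})$ of $q$. It also contributes $O(\rho^3)$ to the moment.

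The total error is $O(\rho^N)$, which is $O(\delta^2)$ for $N\geq2s$.
\end{proof}

We now prove that the order of the moment cannot be lowered. Suppose that $\sigma\geq3$, and fix a point $\bar q=\wxi(\bar t)$ with $\bar t\notin\{t_0,\ldots,t_l\}$. By Assumption \ref{ass:rank}, near $\bar q$ there is a frame $E_1,\ldots,E_n$ of $TM$, with weights $\omega_\alpha\in\{3/2\}\cup[3,\sigma]$, such that:
\begin{itemize}
\item $E_1,\ldots,E_\mu$ belong to $\mathfrak f$, span $\D^1$, and have weight $3/2$;
\item for $3/2\leq s<\sigma$, the fields of weight at most $s$ span $\D^s$;
\item all the remaining fields have weight $\sigma$.
\end{itemize}
Then $[E_\alpha,E_\beta]$ is a combination of the $E_\gamma$ with $\omega_\gamma\leq\omega_\alpha+\omega_\beta$.

We split $x\in\R^n$ as $x=(y,z,\zeta)$. The block $y$ contains the first $\mu$ components, $z$ the other components of weight $3/2$, and $\zeta$ those of weight at least $3$. For $q$ near $\bar q$ we use the coordinates defined by
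\begin{equation}\label{eq:chart}
\Psi(x)=\exp(y\cdot E)\circ\exp(z\cdot E)\circ\exp(\zeta\cdot E)(q),
\end{equation}
where each dot product runs over the corresponding block. Splitting off the flow of the controlled fields is the idea of Goh's transformation \cite{Goh}. Here we also split off the flow of their first brackets. We consider the boxes
\[
\mathcal B(\rho)=\{x:\ |y|\leq\rho,\ |z|\leq\rho^{3/2},\ |\zeta_\gamma|\leq\rho^{\omega_\gamma}\text{ for all }\gamma\}.
\]
Notice that $y$ is allowed to be much larger than its weight would suggest.

\begin{lemma}\label{le:box}
For small $\rho$, the following estimates hold on $\mathcal B(\rho)$, for $i=1,\ldots,m$ and uniformly in $q$:
\[
|f_iy|\leq C,\qquad|f_iz|\leq C|y|,\qquad|f_i\zeta_\gamma|\leq C|y|\,(|y|+|z|)\,\rho^{\omega_\gamma-3}.
\]
\end{lemma}

\begin{proof}
Each $f_i$ is a smooth combination of $E_1,\ldots,E_\mu$, so it suffices to consider $E_i$ with $i\leq\mu$. Let $(\dot y,\dot z,\dot\zeta)$ be its components at $x$. They are bounded. On $\{y=0\}$ we have $E_i=\partial/\partial y_i$, hence $\dot z,\dot\zeta=O(|y|)$. It remains to prove the third estimate.

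Let $q'=\Psi(0,z,\zeta)$, and let $W\in T_{q'}M$ be the vector with components $(0,\dot z,\dot\zeta)$. Write $W=\sum_\alpha c_\alpha E_\alpha(q')$. Then all the $c_\alpha$ are $O(|y|)$, and
\begin{equation}\label{eq:zetadot}
\dot\zeta_\gamma=\sum_\alpha c_\alpha\,(E_\alpha\zeta_\gamma)(0,z,\zeta).
\end{equation}
Put $Y=y\cdot E$. Differentiating the identity $\Psi(x)=\exp(Y)(q')$, we get
\[
W=\big(\exp(-Y)_*E_i\big)(q')-\int_0^1\big(\exp(-tY)_*(\dot y\cdot E)\big)(q')\,dt .
\]
Expand the two push-forwards in powers of $y$, keeping $\dot y$ and $q'$ fixed. The term of degree $j$ is a combination of brackets of length $j+1$ of elements of $\mathfrak f$. If $\omega_\alpha\geq3$ and $j+1<\omega_\alpha$, such a bracket has no component along $E_\alpha$. Therefore
\[
|c_\alpha|\leq C|y|^{\omega_\alpha-1}\leq C|y|^2\rho^{\omega_\alpha-3}\qquad\text{if }\omega_\alpha\geq3 .
\]
By Lemma \ref{le:priv}, $|E_\alpha\zeta_\gamma(0,z,\zeta)|\leq C\rho^{\omega_\gamma-\omega_\alpha}$. So the terms of \eqref{eq:zetadot} with $\omega_\alpha\geq3$ are $O(|y|^2\rho^{\omega_\gamma-3})$.

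Let now $\omega_\alpha=3/2$. On $\{y=0,\,z=0\}$ we have $E_\alpha=\partial/\partial x_\alpha$, so $E_\alpha\zeta_\gamma$ vanishes there. By Lemma \ref{le:priv}, the $z$-derivatives of $E_\alpha\zeta_\gamma$ have order at least $\omega_\gamma-3$. Hence $|E_\alpha\zeta_\gamma(0,z,\zeta)|\leq C|z|\rho^{\omega_\gamma-3}$, and the corresponding terms of \eqref{eq:zetadot} are $O(|y||z|\rho^{\omega_\gamma-3})$.
\end{proof}

\begin{proposition}\label{pr:obs}
Let $\sigma\geq3$ and $\delta_k\to0^+$. Let $\xi_k:[0,h_k]\to M$ solve the differential equation in \eqref{eq:sys}, with arbitrary bounded controls $\uu_k$. Suppose that $\xi_k(0)\to\bar q$, that $h_k+\dist(\xi_k(h_k),\xi_k(0))=O(\delta_k)$, and that
\begin{equation}\label{eq:small}
\int_0^{h_k}\dist(\xi_k(t),\xi_k(0))^2\,|\uu_k(t)|\,dt=o(\delta_k^{3/\sigma}).
\end{equation}
Then every limit point of $\delta_k^{-1}\big(\xi_k(h_k)-\xi_k(0)-h_kf_0(\bar q)\big)$ belongs to $\D^{\sigma-1/2}(\bar q)$.
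\end{proposition}

\begin{proof}
We drop the index $k$, put $\rho=\delta^{1/\sigma}$, and use the coordinates \eqref{eq:chart} with $q=\xi(0)$. Fix $C_0$ such that $h\,|f_0\zeta_\gamma(q)|\leq C_0\delta$ for all $\gamma$ and $k$. As long as the trajectory stays in $\mathcal B((C_0+2)\rho)$, Lemma \ref{le:box} and \eqref{eq:small} give
\begin{align*}
|y(t)|^3&\leq C\int_0^t|y|^2(|\uu|+1)\leq o(\rho^3)+C\rho^2\delta=o(\rho^3),\\
|z(t)|^2&\leq C\int_0^t|z|(|y||\uu|+1)\leq o(\rho^3)+C\rho^{3/2}\delta=o(\rho^3),\\
|\zeta_\gamma(t)-t\,f_0\zeta_\gamma(q)|&\leq C\rho\,\delta+C\rho^{\omega_\gamma-3}\int_0^t|x|^2|\uu|=o(\rho^{\omega_\gamma}).
\end{align*}
Here we used $\delta\leq\rho^{\omega_\gamma}\leq\rho^3$. For large $k$ these estimates keep the trajectory away from the boundary of the box, so they hold up to $t=h$.

If $\omega_\gamma=\sigma$, the last estimate and $\dist(\xi(h),q)=O(\delta)$ give
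\[
\langle d\zeta_\gamma(q),\,\xi(h)-q-hf_0(q)\rangle=o(\delta).
\]
The covectors $d\zeta_\gamma(q)$ with $\omega_\gamma=\sigma$ converge to a basis of the annihilator of $\D^{\sigma-1/2}(\bar q)$, and the claim follows.
\end{proof}

\section{The result}\label{sec:res}

We first construct admissible trajectories, and then prove that their loss of time has the least possible order.

\begin{theorem}[\bf Upper bound]\label{th:upper}
Let Assumptions \ref{ass:fib}--\ref{ass:rank} hold, and put $s=\max\{\sigma,2\}$. Then, as $K\to\infty$,
\[
T_K\leq\wT+\frac{\Lambda+o(1)}{K}+O\big(K^{-\frac{2s}{3s-3}}\big).
\]
\end{theorem}

\begin{proof}
Put $\delta=K^{-s/(3s-3)}$, so that $\delta^{3/s}=K\delta^3$. Notice that $K\delta^2=\delta^{1/2}$ if $s=2$, and $K\delta^2\geq1$ if $s\geq3$. In both cases $1/K\leq\delta$, and the paths of Proposition \ref{pr:man} have length $O(K\delta^2)$ and moment $O(K\delta^3)$.

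\smallskip
\emph{Step 1: a family of non-admissible curves.}
By Assumption \ref{ass:rank}, $v(t)=V_t(\wxi(t))$, where $V_t$ is a combination of the brackets spanning $\D^s$ whose coefficients are piecewise smooth functions of $t$. Fix $\kappa>0$. Choose horizontal paths from $\wxi(t_j-)$ to $\wxi(t_j+)$, $0\le j\le l$, whose costs in \eqref{eq:Lambda} add up to less than $\Lambda+\kappa$. Their controls define fibre-preserving diffeomorphisms $\Gamma_j$ of $M$.

Start from $q_0$, follow the field $(1+\tau)f_0+V_t$ on $[0,\wT]$, and apply $\Gamma_j$ at time $t_j$. For $\tau=0$ this gives $\wxi$, and the final point is $q_f$. We also allow \emph{corrections}: at a time different from the $t_j$, we apply a map $\exp(rf_I)$.

Consider the derivatives of the final point with respect to $r$, at $\tau=r=0$, for all possible corrections. A covector at $q_f$ annihilates all of them if and only if its backward transport along $\wxi$ annihilates $\Lie$ at all times. By \eqref{eq:mult}, this means that the transported covector is a multiplier. By Assumption \ref{ass:cor}, these derivatives therefore span the kernel of $\varpi^*\whp(\wT)$. On the derivative with respect to $\tau$, this covector takes the value $\int_0^{\wT}F_0(\wla)\,dt=\wT\neq0$. So we can select $n-1$ corrections, with parameters $r\in\R^{n-1}$, such that the final point $\Theta(\tau,r)$ has invertible differential at the origin.

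\smallskip
\emph{Step 2: admissible trajectories.}
To \emph{run} a horizontal path means to use its control in \eqref{eq:sys}, reparametrized so that $|\uu|=K$. If the length $\ell$ of the path is bounded, this takes time $\ell/K$. By Gronwall's inequality, the drift then moves the trajectory by $O(\ell/K)$ from the horizontal path.

Divide $[0,\wT]$ into $O(1/\delta)$ intervals of length at most $\delta$, in such a way that the $t_j$ and the times of the corrections are nodes. For $|(\tau,r)|\leq\delta^{1/2}$ we define a trajectory from $q_0$ as follows.
\begin{itemize}
\item For an interval $[t,t+h]$, use $\uu=0$ for the time $(1+\tau)h$. Then run the path given by Proposition \ref{pr:man} for $V=(h/\delta)V_t$. We call this second part a \emph{manoeuvre}; it lasts $O(\delta^2)$.
\item At a node $t_j$, run the path that defines $\Gamma_j$. This lasts $O(1/K)$.
\item At the node of a correction $\exp(r_if_I)$, run the path given by Lemma \ref{le:words}, with $N=2|I|$ and with all its parameters of modulus $|r_i|^{1/|I|}$. This lasts $o(1/K)$.
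\end{itemize}
With respect to the curve of Step 1, each interval introduces an error $O(\delta^2)$. Each of the finitely many special nodes introduces an error $O(1/K+|r|^2)=O(\delta)$. The evolution maps of Step 1 are uniformly Lipschitz, so the accumulated error is $O(\delta)$. The final point depends continuously on $(\tau,r)$, and it equals
\[
q_f+D\Theta(0)(\tau,r)+O(\delta).
\]
By Brouwer's theorem, it equals $q_f$ for some $(\tau,r)=O(\delta)$. We have found a solution $\xi=(b,a)$ of \eqref{eq:sys}. Let $T$ be its final time.

\smallskip
\emph{Step 3: the loss of time.}
Let $\theta:[0,T]\to[0,\wT]$ be the time of the curve of Step 1. Thus $\dot\theta=1/(1+\tau)$ on the arcs with $\uu=0$, and $\dot\theta=0$ while a path is being run. By Step 2,
\begin{equation}\label{eq:clock}
\sup_t|b(t)-\wb(\theta(t))|=O(\delta),\qquad\int_0^T|1-\dot\theta|\,dt=O(\delta).
\end{equation}
Define
\[
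G(\theta,b,a)=1-\langle\whp(\theta),g(b,a)\rangle-\langle\dot{\whp}(\theta),b-\wb(\theta)\rangle .
\]
At a node we use the one-sided values from the interval just traversed, and at $\theta=0$ those from the first interval. By \eqref{eq:mult}, $G(\theta,\cdot)$ vanishes at $\wxi(\theta)$ together with its differential. Hence $|G(\theta,q)|\leq C\dist(q,\wxi(\theta))^2$.

The function $\langle\whp(\theta),b-\wb(\theta)\rangle$ vanishes at $t=0$ and at $t=T$. Its time derivative is
\[
-G(\theta,\xi)+(1-\dot\theta)\big(1-\langle\dot{\whp}(\theta),b-\wb(\theta)\rangle\big).
\]
Integrating and using \eqref{eq:clock}, we obtain
\[
T-\wT=\int_0^TG(\theta,\xi)\,dt+O(\delta^2).
\]

We estimate the four contributions to the integral. On the arcs with $\uu=0$ we have $G=O(\delta^2)$. A manoeuvre starts within distance $O(\delta)$ of $\wxi(\theta)$, has moment $O(K\delta^3)$, and is run at speed $K$. So it contributes $O(\delta^3)$, and all manoeuvres together contribute $O(\delta^2)$. The corrections contribute $o(1/K)$. Along $\Gamma_j$ we have $G=\chi_{t_j}(a)+O(\delta)$, so the jumps contribute at most $(\Lambda+\kappa+O(\delta))/K$. Therefore
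\[
T-\wT\leq\frac{\Lambda+\kappa+o(1)}K+C_\kappa\,\delta^2 .
\]
If $s\geq3$, then $1/K\leq\delta^2$ and we take $\kappa=1$. If $s=2$, then $\delta^2=o(1/K)$ and we let $\kappa\to0$.
\end{proof}

\begin{theorem}\label{th:main}
Let Assumptions \ref{ass:fib}--\ref{ass:rank} hold, and let $\sigma$ be the weight of the reference curve. Then $T_\infty=\wT$, and the following statements hold.
\begin{enumerate}[(i)]
\item If $\sigma\geq3$, there are $c,C>0$ such that, for all large $K$,
\[
c\,K^{-\frac{2\sigma}{3\sigma-3}}\leq T_K-T_\infty\leq C\,K^{-\frac{2\sigma}{3\sigma-3}}.
\]
\item If $\sigma<3$, then
\[
\lim_{K\to\infty}K\,(T_K-T_\infty)=\Lambda,
\]
where $\Lambda$ is given by \eqref{eq:Lambda}.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $T_K\geq\wT$, because solutions of \eqref{eq:sys} project onto solutions of \eqref{eq:limit}. So Theorem \ref{th:upper} gives $T_\infty=\wT$ and both upper bounds. We prove the lower bounds.

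\smallskip
(i) Suppose that the lower bound fails. Then there is a sequence $\xi_k$ as in Section \ref{sub:min}, with $K_k\to\infty$ and $\epsilon_k=o(K_k^{-2\sigma/(3\sigma-3)})$. We can choose $\delta_k>0$ such that $\epsilon_k=o(\delta_k^2)$ and $\delta_k=o(K_k^{-\sigma/(3\sigma-3)})$. The second condition means that
\begin{equation}\label{eq:deltak}
K_k\delta_k^3=o(\delta_k^{3/\sigma}).
\end{equation}

By the definition of $\sigma$ and Assumption \ref{ass:rank}, there is a compact interval $J$ of positive length, containing no $t_j$, such that
\begin{equation}\label{eq:J}
v(t)\notin\D^{\sigma-1/2}(\wxi(t))\qquad\text{for all }t\in J .
\end{equation}
Shrinking $J$, we can apply Proposition \ref{pr:shadow}. It shows that the function
\[
\delta_k^{-2}\dist(\xi_k,\widetilde\xi_k)^2+\big|\dot{\widetilde\xi}_k-\dot{\wxi}\big|
\]
tends to zero in $L^1(J)$. Hence its integral is $o(\delta_k)$ on some interval $J_k\subset J$ of length $\delta_k$. We can then pick $t_k'$ in the first third of $J_k$, and $t_k''$ in the last third, such that $\dist(\xi_k,\widetilde\xi_k)=o(\delta_k)$ at both times. Passing to a subsequence, $t_k'\to\bar t\in J$, and
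\begin{equation}\label{eq:displ}
\xi_k(t_k'')-\xi_k(t_k')=(t_k''-t_k')\,\dot{\wxi}(\bar t)+o(\delta_k).
\end{equation}
Since the $\widetilde\xi_k$ are equi-Lipschitz, we also have
\[
\int_{t_k'}^{t_k''}\dist(\xi_k(t),\xi_k(t_k'))^2\,dt\leq C\delta_k^3 .
\]

Return to the original time, which multiplies durations by $1+\tau_k\to1$. The controls are bounded by $K_k$, so by \eqref{eq:deltak} the arcs of $\xi_k$ between $t'_k$ and $t''_k$ satisfy \eqref{eq:small}. Proposition \ref{pr:obs}, together with \eqref{eq:displ} and $t_k''-t_k'\geq\delta_k/3$, gives $v(\bar t)\in\D^{\sigma-1/2}(\wxi(\bar t))$. This contradicts \eqref{eq:J}.

\smallskip
(ii) Let $\xi_k$ be a sequence as in Section \ref{sub:min}, with $K_k\to\infty$, such that $K_k\epsilon_k$ has a finite limit. We must show that this limit is at least $\Lambda$.

Fix a small $r>0$. For each $t_j$ at which $\wxi$ jumps, consider the two open balls of radius $r$ in $Z$ centred at $\wa(t_j-)$ and $\wa(t_j+)$. The curve $a_k$ visits the first ball and then the second one, at times that tend to $t_j$. This follows from the convergence in measure and, for $j=0$ and $j=l$, from the boundary conditions. So there is an interval $S_k^j$, shrinking to $t_j$, during which $a_k$ goes from the boundary of the first ball to the boundary of the second one without entering either.

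On $S_k^j$ we have $\chi_t(a_k)\geq c$. By Proposition \ref{pr:needle},
\[
K_k\epsilon_k\geq(1-o(1))\sum_jK_k\int_{S_k^j}\chi_t(a_k)\,dt .
\]
In particular $K_k|S_k^j|$ is bounded. Stretch the time on $S_k^j$ by the factor $K_k$. Along a subsequence, the controls converge weakly, and the arcs converge uniformly to a horizontal path $\eta_j$ with $|\uu|\leq1$. This path lies in the fibre over $\wb(t_j)$ and joins the boundaries of the two balls. Thus
\[
\lim_kK_k\epsilon_k\geq\sum_j\int\chi_{t_j}(\eta_j)\geq\sum_j\int\chi_{t_j}(\eta_j)\,|\uu| .
\]
The endpoints of $\eta_j$ can be joined to $\wxi(t_j\mp)$ by horizontal paths whose lengths tend to zero with $r$. Letting $r\to0$ we get $\lim_kK_k\epsilon_k\geq\Lambda$.
\end{proof}

\begin{remark}
The theorem gives the exact order of $T_K-T_\infty$, except when $\sigma<3$ and $\wxi$ has no jump, not even at the endpoints. In that case, if $\sigma=1$, the curve $\wxi$ is an admissible singular arc and $T_K=T_\infty$ for large $K$. If $\sigma=3/2$, we only claim that the error is $o(1/K)$.
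\end{remark}

\section{Examples}\label{sec:ex}

\subsection{An underactuated Dubins problem}

A point moves in $\R^N$, $N\geq2$, with unit velocity $e$. The velocity is steered by $m$ rotations and is subject to a constant magnetic field:
\[
\dot x=e,\qquad\dot e=\Big(A_0+\sum_{i=1}^mu_iA_i\Big)e,\qquad|\uu|\leq K .
\]
Here $A_0,\ldots,A_m$ are antisymmetric matrices, and $A_1,\ldots,A_m$ generate $\mathfrak{so}(N)$. The endpoints are $(x_0,e_0)$ and $(x_f,e_f)$, with $x_0\neq x_f$.

The limit system is $|\dot x|\leq1$. Its unique minimizer is the segment of direction $\widehat e=(x_f-x_0)/|x_f-x_0|$. By \eqref{eq:mult}, the multipliers are the constant covectors proportional to $\widehat e$. Moreover
\[
\chi_t(e)=1-\langle\widehat e,e\rangle,\qquad v=-A_0\widehat e .
\]
So Assumptions \ref{ass:fib}--\ref{ass:max} hold for all endpoints. Assumption \ref{ass:rank} holds for $\widehat e$ outside a proper algebraic subset of the sphere.

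Suppose first that $A_1,\ldots,A_m$ are the generators of the rotations in all coordinate planes, and that $A_0=0$. This is the Dubins problem in $\R^N$ with curvature bounded by $K$, considered in \cite{CS}. Here Assumption \ref{ass:rank} always holds, $\sigma=1$, and the minimal length of a horizontal path with a given trace is its spherical length. Let $\varphi_0,\varphi_f$ be the angles that $e_0,e_f$ make with $\widehat e$. Integrating $1-\cos\varphi$ along meridians, we get
\[
T_K=|x_f-x_0|+\frac{(\varphi_0-\sin\varphi_0)+(\varphi_f-\sin\varphi_f)}{K}+o\Big(\frac1K\Big).
\]
This agrees with the length of a path made of two circular arcs and a segment.

Suppose now that $m=2$ and $N\geq7$, and let $\widehat e$ satisfy Assumption \ref{ass:rank}. The distribution $\D^3$ is spanned by $f_1,f_2,[f_1,f_2]$ and two brackets of length three, so its rank is at most $5<N-1$. Hence $\sigma\geq4$ for all $A_0$ outside a proper subspace of $\mathfrak{so}(N)$. For these $A_0$,
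\[
T_K-|x_f-x_0|\geq c\,K^{-8/9}.
\]
For large $K$, the time lost in holding the course dominates the time lost in the two turns.

\subsection{Weight and length of brackets}

On $M=\R\times\mathrm{SO}(N)$ consider
\[
\dot b=\tfrac1N\operatorname{tr}R,\qquad\dot R=R\Big(A_0+\sum_{i=1}^{N-1}u_iA_i\Big),\qquad b_f>b_0 .
\]
Here $A_0\in\mathfrak{so}(N)$, and for $i\geq1$ the matrix $A_i$ generates the rotations in the coordinate plane $(i,i+1)$. The reference curve is $\wxi(t)=(b_0+t,\mathrm{Id})$, with $\chi_t(R)=1-\frac1N\operatorname{tr}R$ and $v=-A_0$. All the assumptions hold.

Let $k\geq3$ be the largest value of $|i-j|$ among the non-zero entries of $A_0$. The brackets of length at most $h$ span the antisymmetric matrices supported in the band $|i-j|\leq h$. So brackets of length $k$ are needed to express $A_0$. Every block satisfies $\omega(I)\geq\frac32\lceil|I|/2\rceil$, hence $\sigma\geq\frac32\lceil k/2\rceil$. Grouping consecutive generators in pairs shows that equality holds. Therefore
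\[
T_K-T_\infty\asymp K^{-\frac{2\lceil k/2\rceil}{3\lceil k/2\rceil-2}} .
\]
For $k=4$ and $k=6$ the exponents are $1$ and $6/7$. The length of the brackets would have predicted $8/9$ and $4/5$.

Finally, replace $\mathrm{SO}(N)$ by a compact quotient of a free nilpotent group of large step, and take its two generators $X,Y$ as controlled fields. Replace $\frac1N\operatorname{tr}$ by a smooth function whose maximum equals $1$ and is attained at a single non-degenerate point. All the assumptions hold again. For $j\geq3$, the choices
\[
A_0=\ad_X^{j-1}Y\qquad\text{and}\qquad A_0=[[X,Y],\ad_X^{j-1}Y]
\]
give $\sigma=j$ and $\sigma=j+\frac32$, respectively. The upper bounds are clear. For the lower bounds it is enough to examine brackets with the same degrees in $X$ and $Y$ as $A_0$. The only block whose weight is less than its length is $[X,Y]$, and it saves $1/2$. If every letter $Y$ lies in such a block, the other $j-2$ blocks are single letters $X$. The total weights are then $\frac32(j-1)\geq j$ and $\frac32j\geq j+\frac32$. Otherwise, the total saving is zero in the first case and at most $1/2$ in the second. Hence every value $\sigma\in\{3,4,\frac92,5,\frac{11}2,\ldots\}$ occurs.

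\appendix
\section{Two classical facts on flows}

Both facts belong to the standard theory of weighted families of vector fields, see \cite{NSW,Be}. We give the short proofs in the form we need.

\begin{lemma}\label{le:words}
Let $\Pi$ be an iterated bracket of $k$ letters, each appearing once, and let $N\geq1$. There are indices $j_1,\ldots,j_h$ and real numbers $c_1,\ldots,c_h$ such that, for any smooth vector fields $X_1,\ldots,X_k$,
\[
\exp(c_hr_{j_h}X_{j_h})\circ\dots\circ\exp(c_1r_{j_1}X_{j_1})(q)=\exp\big(r_1\cdots r_k\,\Pi(X_1,\ldots,X_k)\big)(q)+O(|r|^N)
\]
as $r=(r_1,\ldots,r_k)\to0$, uniformly for $q$ in compact sets.
\end{lemma}

\begin{proof}
By the Chow--Rashevskii theorem, the free nilpotent group of step $N$ is generated by the one-parameter subgroups of its $k$ generators. So $\exp\Pi$ is a finite product of their elements. This is an identity in the free associative algebra, modulo terms of degree greater than $N$. Substitute the differential operators $r_jX_j$ for the letters. The identity then says that the two sides of the formula have the same Taylor polynomial of degree $N$ in $r$.
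\end{proof}

In the coordinates \eqref{eq:chart}, give the variable $x_\alpha$ the weight $\omega_\alpha$. A smooth function has \emph{order at least} $s$ if all the monomials of its Taylor series at $0$ have weight at least $s$. Such a function is $O(\rho^s)$ on the set where $|x_\alpha|\leq\rho^{\omega_\alpha}$ for all $\alpha$, and in particular on $\mathcal B(\rho)\cap\{y=0\}$. The estimate is locally uniform with respect to smooth parameters.

\begin{lemma}\label{le:priv}
The function $E_\alpha x_\gamma$ has order at least $\omega_\gamma-\omega_\alpha$.
\end{lemma}

\begin{proof}
Write $\partial\Psi/\partial x_\alpha=\sum_\gamma Q_{\alpha\gamma}(x)E_\gamma(\Psi(x))$, so that $Q(0)=\mathrm{Id}$. By the variation formula \cite{AS}, the left-hand side is, up to an error of arbitrarily high degree in $x$, a linear combination of terms
\[
x_{\beta_1}\cdots x_{\beta_j}\,[E_{\beta_1},[\ldots,[E_{\beta_j},E_\alpha]]](\Psi(x)),\qquad j\geq0 .
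\]
Such a term has a component along $E_\gamma$ only if $\omega_{\beta_1}+\dots+\omega_{\beta_j}\geq\omega_\gamma-\omega_\alpha$. So $Q_{\alpha\gamma}$ has order at least $\omega_\gamma-\omega_\alpha$. This property is preserved by sums and products of matrices. It therefore holds for $Q^{-1}$, whose Taylor series is $\sum_j(\mathrm{Id}-Q)^j$. The entries of $Q^{-1}$ are the functions $E_\alpha x_\gamma$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} A.~A. Agrachev and Yu.~L. Sachkov. \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.

\bibitem{Be} A.~Bella\"iche. The tangent space in sub-Riemannian geometry. In \emph{Sub-Riemannian Geometry}, Progr. Math. 144, pages 1--78. Birkh\"auser, 1996.

\bibitem{BR} A.~Bressan and F.~Rampazzo. Impulsive control systems without commutativity assumptions. \emph{J. Optim. Theory Appl.}, 81:435--457, 1994.

\bibitem{CS} F.~Chittaro and G.~Stefani. Minimum-time strong optimality of a singular arc: the multi-input non involutive case. arXiv:1404.7336.

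\bibitem{Goh} B.~S. Goh. The second variation for the singular Bolza problem. \emph{SIAM J. Control}, 4:309--325, 1966.

\bibitem{GS} M.~Guerra and A.~Sarychev. Measuring singularity of generalized minimizers for control-affine problems. arXiv:0809.2363.

\bibitem{JP} F.~Jean and D.~Prandi. Complexity of control-affine motion planning. arXiv:1309.2571.

\bibitem{KBG} N.~Khaneja, R.~Brockett, and S.~J. Glaser. Time optimal control in spin systems. \emph{Phys. Rev. A}, 63:032308, 2001.

\bibitem{Liu} W.~Liu. An approximation algorithm for nonholonomic systems. \emph{SIAM J. Control Optim.}, 35:1328--1365, 1997.

\bibitem{Mo} L.~Modica. The gradient theory of phase transitions and the minimal interface criterion. \emph{Arch. Rational Mech. Anal.}, 98:123--142, 1987.

\bibitem{MP} Michele Motta and D.~Prandi. Asymptotics of motion planning complexity for control-affine systems. arXiv:2511.17130.

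\bibitem{MPR} Monica Motta, M.~Palladino, and F.~Rampazzo. Higher-order normality and no-gap conditions in impulsive control with $L^1$-control topology. arXiv:2603.06427.

\bibitem{MRV} Monica Motta, F.~Rampazzo, and R.~Vinter. Normality and gap phenomena in optimal unbounded control. arXiv:1805.03407.

\bibitem{NSW} A.~Nagel, E.~M. Stein, and S.~Wainger. Balls and metrics defined by vector fields I: Basic properties. \emph{Acta Math.}, 155:103--147, 1985.

\end{thebibliography}

\end{document}
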